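\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Utau}{\mathcal U_\tau}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\essinf}{ess\,inf}
\renewcommand{\phi}{\varphi}

\title{Elliptic control problems with $L^0(\Omega)$ constraints:\\ a short proof of the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\paragraph{Abstract.}
We give a short proof of D.~Wachsmuth's maximum principle for $L^2$-local solutions of control problems with a bound on the measure of the support of the control.
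As in the original result, the state solves a monotone semilinear elliptic Dirichlet problem in two or three dimensions, and the control enters with at most linear growth in the equation and at most quadratic growth in the cost.
We cut the domain into small pieces, perturb the control on one piece at a time, and add the resulting inequalities.
The comparison principle and dominated convergence then give the integral form, and an exchange of two sets gives the multiplier and the pointwise form.
The proof needs neither Lyapunov's convexity theorem, nor derivatives of the state, nor measurable selections.

\section{Introduction}

This note concerns the following problem: Minimize
\begin{equation}\label{eq_cost}
 J(u):=\int_\Omega L(x,y_u(x),u(x))\dx
\end{equation}
over the set
\begin{equation}\label{eq_constr}
 \Utau:=\{u\in L^2(\Omega):\ \|u\|_0\le\tau\},\qquad \|u\|_0:=\meas\{x:\ u(x)\ne0\},
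\end{equation}
where the state $y_u$ solves
\begin{equation}\label{eq_state}
 Ay=f(\cdot,y,u)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.
\end{equation}
The set $\Omega\subset\R^d$, $d\in\{2,3\}$, is open and bounded, $A$ is an elliptic operator in divergence form, and $f$ is non-increasing in $y$.
The smoothness and growth conditions on $f$ and $L$ are listed in Assumption~\ref{ass}.

Wachsmuth \cite[Theorems 4.4 and 4.5]{W22} proved that local solutions satisfy a maximum principle in qualified form.
There is a number $s\le0$, complementary to the constraint, such that the control minimizes the Hamiltonian plus $-s|u|_0$ at almost every point.
His proof has three parts.
First, feasible diffuse perturbations are constructed from Lyapunov's convexity theorem and a compact embedding, following \cite{RZ}.
Second, state and cost are differentiated along these perturbations, for which the reader is referred to the arguments of \cite{Casas}.
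Third, the resulting integral inequality is localized by a characterization of the minimizers of integral functionals, which rests on measurable selections.

Diffuse perturbations serve the following purpose.
The derivative $L_y$ is only integrable, so the natural bound for the remainder in the expansion of $J$ involves the $L^\infty$ norm of the state increment.
If the control is changed on a small ball, this norm is in general of larger order than the measure of the ball.
Spreading the perturbation over $\Omega$ repairs this.

We observe that it is enough to estimate a \emph{sum} of remainders.
Change $\bar u$ to another control $v$ on each piece of a partition of $\Omega$ separately, and let $z_1,\dots,z_N$ be the state increments.
The comparison principle gives
\[
 |z_1|+\dots+|z_N|\le w
\]
with one bounded function $w$ that does not depend on the partition.
Hence the sum of the remainders tends to zero by dominated convergence as the pieces become small, whatever their shape (Lemma~\ref{lem_sum}).
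This replaces the first two parts of the original proof.
The third part is replaced by an exchange argument in which the multiplier is written down explicitly (Lemma~\ref{lem_exchange}).

Several ingredients are taken from earlier work.
Expressing cost increments through the Hamiltonian is the classical route to the maximum principle by spike perturbations, see \cite{BC} for elliptic equations.
Keeping a perturbation feasible by making its $L^0$ norm a convex combination of $\|\bar u\|_0$ and $\|v\|_0$ is the idea of \cite{W22}.
The exchange argument is the one behind the Neyman--Pearson lemma and the bathtub principle \cite[Theorem 1.14]{LL}.
A short proof by single spikes is given in \cite{W24} for the Poisson equation with a quadratic tracking term and bounded controls, without an $L^0$ constraint.
Other recent work treats $L^0$ constraints in spaces compactly embedded in $L^1(\Omega)$ \cite{DW}, and actuator supports in linear-quadratic parabolic problems \cite{AW}.
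To our knowledge, the summation over a partition is new in this context.

Section~\ref{sec_int} contains the exchange argument.
In Section~\ref{sec_pde} we prove the maximum principle in integral form (Theorem~\ref{thm_int}) and in pointwise form (Theorem~\ref{thm_pw}).
No result of \cite{W22} or \cite{Casas} is used.
Apart from textbook functional analysis, the only external input is Stampacchia's $L^\infty$ estimate for linear equations.
As a by-product, the Lipschitz boundary and the continuous coefficients required in \cite{W22} are not needed.
The proximal gradient method, which is the other subject of \cite{W22}, is not discussed here.

\paragraph{Notation.}
We write $\chi_E$ for the characteristic function of $E$ and $\supp u$ for $\{x: u(x)\neq0\}$.
For $q\in\R$ we put $|q|_0=1$ if $q\ne0$ and $|0|_0=0$.
The norm of $L^r(\Omega)$ is $\|\cdot\|_r$ for $r\ge1$.
All subsets of $\Omega$ are measurable.
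For $B\subset\Omega$, the function $t\mapsto\meas(B\cap\{x_1<t\})$ is continuous.
Therefore $B$ has subsets of every measure between $0$ and $\meas(B)$, and it can be cut into $N$ parts of equal measure.

\section{Pointwise conditions for integral functionals}\label{sec_int}

We begin with the step from an integral inequality to a pointwise one, which does not involve the state equation.

\begin{lemma}\label{lem_exchange}
Let $\Omega\subset\R^d$ be open and bounded, and let $\tau>0$.
Let $g:\Omega\times\R\to\R$ be a Carath\'eodory function with $g(\cdot,v)\in L^1(\Omega)$ for all $v\in L^2(\Omega)$.
Suppose that $\bar u\in\Utau$ minimizes $\int_\Omega g(x,v(x))\dx$ over $v\in\Utau$.
Then there is $\lambda\ge0$ with $\lambda(\|\bar u\|_0-\tau)=0$ such that for almost all $x\in\Omega$
\begin{equation}\label{eq_pw}
 g(x,\bar u(x))+\lambda|\bar u(x)|_0\le g(x,q)+\lambda|q|_0\qquad\forall q\in\R.
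\end{equation}
\end{lemma}

\begin{proof}
Put $S:=\supp\bar u$ and $\gamma_q(x):=g(x,q)-g(x,\bar u(x))$ for $q\in\R$.
Changing $\bar u$ to $q$ on $\{x\in S:\gamma_q(x)<0\}$ does not enlarge the support, so this set is null by optimality.
Thus $\gamma_q\ge0$ a.e.\ on $S$. Define
\[
 \lambda:=\essinf_S\gamma_0\ \text{ if }\meas(S)=\tau,\qquad \lambda:=0\ \text{ if }\meas(S)<\tau.
\]
Then $0\le\lambda<\infty$, complementarity holds, and $\gamma_0\ge\lambda$ a.e.\ on $S$.

We claim that $\gamma_q\ge-\lambda$ a.e.\ on $\Omega\setminus S$.
Otherwise there are $\mu>\lambda$ and a set $P\subset\Omega\setminus S$ of positive measure on which $\gamma_q<-\mu$.
If $\meas(S)<\tau$, shrink $P$ so that $0<\meas(P)\le\tau-\meas(S)$, and put $Q:=\emptyset$.
If $\meas(S)=\tau$, then $Q:=\{x\in S:\gamma_0(x)<\mu\}$ has positive measure, and we shrink the larger of $P$ and $Q$ so that their measures agree.
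In both cases, changing $\bar u$ to $q$ on $P$ and to $0$ on $Q$ gives an element of $\Utau$. The functional changes by
\[
 \int_P\gamma_q\dx+\int_Q\gamma_0\dx<-\mu\meas(P)+\mu\meas(Q)\le0,
\]
which is a contradiction.

Outside a single null set, the inequalities just proved hold for all $q\in\Q$, and by continuity for all $q\in\R$.
Together they are \eqref{eq_pw}.
\end{proof}

\section{Maximum principle for the elliptic control problem}\label{sec_pde}

We return to problem \eqref{eq_cost}--\eqref{eq_state}. The following hypotheses are in force throughout this section.

\begin{assumption}\label{ass}
\quad
\begin{enumerate}
\item $\Omega\subset\R^d$, $d\in\{2,3\}$, is open and bounded, and $0<\tau<\meas(\Omega)$.
\item $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$, where $a_{ij}\in L^\infty(\Omega)$ and $\sum_{i,j}a_{ij}(x)\xi_i\xi_j\ge\Lambda|\xi|^2$ for some $\Lambda>0$, almost all $x$, and all $\xi\in\R^d$.
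\item $f,L:\Omega\times\R\times\R\to\R$ are measurable in $x$.
For almost all $x$, they are continuous in $(y,u)$ and, for each $u$, continuously differentiable in $y$, with $f_y\le0$.
\item For each $M>0$ there are non-negative $a_M\in L^1(\Omega)$, $b_M\in\R$, $c_M\in L^2(\Omega)$ such that for almost all $x$, all $|y|\le M$, and all $u\in\R$
\begin{align*}
 |L(x,y,u)|+|L_y(x,y,u)|&\le a_M(x)+b_M|u|^2,\\
 |f(x,y,u)|+|f_y(x,y,u)|&\le c_M(x)+b_M|u|.
\end{align*}
\end{enumerate}
\end{assumption}

This is \cite[Assumption 2]{W22} with the regularity of $\partial\Omega$ and the continuity of $a_{ij}$ removed.
Fix any $p>d$ whose conjugate exponent $p'$ satisfies $W^{1,p'}_0(\Omega)\hookrightarrow L^2(\Omega)$, for instance $p=4$.
Then $L^2(\Omega)\hookrightarrow W^{-1,p}(\Omega)\hookrightarrow H^{-1}(\Omega)$, where $W^{-1,p}(\Omega)=W^{1,p'}_0(\Omega)^*$.
We also have $H^1_0(\Omega)\hookrightarrow L^4(\Omega)$.

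Let $G:H^{-1}(\Omega)\to H^1_0(\Omega)$ be the inverse of $A$.
Stampacchia's estimate (\cite{St}, see also \cite[Theorem 8.16]{GT}) states that
\begin{equation}\label{eq_stamp}
 \|GF\|_\infty\le C\|F\|_{W^{-1,p}(\Omega)},\qquad\text{in particular}\qquad \|Gh\|_\infty\le C\|h\|_2,
\end{equation}
for all $F\in W^{-1,p}(\Omega)$ and $h\in L^2(\Omega)$.
We combine it with the usual comparison principle.

\begin{lemma}\label{lem_comp}
Let $z\in H^1_0(\Omega)$, $r\in L^{4/3}(\Omega)$, and $h\in L^2(\Omega)$ satisfy $Az+r=h$ and $rz\ge0$ a.e.
Then $|z|\le G|h|$ a.e.
\end{lemma}

\begin{proof}
Put $w:=G|h|$.
Every $\zeta\in H^1_0(\Omega)$ satisfies $\Lambda\|\nabla\zeta^+\|_2^2\le\langle A\zeta,\zeta^+\rangle$.
For $\zeta=-w$ the right-hand side is non-positive, so $w\ge0$.
For $\zeta=z-w$ it equals $\int_\Omega(h-|h|-r)\zeta^+\dx$.
This is non-positive too, because $z>0$, and hence $r\ge0$, wherever $\zeta>0$.
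So $z\le w$. The same argument applies to $(-z,-r,-h)$.
\end{proof}

The Hamiltonian is
\[
 H(x,y,u,\phi):=L(x,y,u)+\phi f(x,y,u).
\]
The existence of states and adjoint states is standard. We include the proof for completeness.

\begin{lemma}\label{lem_adj}
For each $u\in L^2(\Omega)$, equation \eqref{eq_state} has a unique solution $y_u\in H^1_0(\Omega)\cap L^\infty(\Omega)$.
For $\bar u\in L^2(\Omega)$ and $\bar y:=y_{\bar u}$, there is $\bar\phi\in W^{1,p'}_0(\Omega)$ such that
\begin{equation}\label{eq_adj}
 \langle Az,\bar\phi\rangle=\int_\Omega H_y(\cdot,\bar y,\bar u,\bar\phi)\,z\dx
\end{equation}
for all $z\in H^1_0(\Omega)\cap L^\infty(\Omega)$ with $Az\in W^{-1,p}(\Omega)$.
\end{lemma}

\begin{proof}
Put $h:=f(\cdot,0,u)$ and $M:=1+\|G|h|\|_\infty$, and let $\pi$ be the projection of $\R$ onto $[-M,M]$.
The map $y\mapsto Ay-f(\cdot,\pi(y),u)$ from $H^1_0(\Omega)$ to $H^{-1}(\Omega)$ is continuous and strongly monotone, so it has a zero $y$ by the Browder--Minty theorem.
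Lemma~\ref{lem_comp} with $r=h-f(\cdot,\pi(y),u)$ gives $|y|\le M$, so $y$ solves \eqref{eq_state}.
The same lemma, with right-hand side zero, shows that the difference of two bounded solutions vanishes.

Now put $c:=-f_y(\cdot,\bar y,\bar u)\in L^2(\Omega)$, so that $c\ge0$.
For $F\in W^{-1,p}(\Omega)$, the Lax--Milgram theorem gives a unique $TF\in H^1_0(\Omega)$ with $(A+c)TF=F$.
Since $(A+c)(TF-GF)=-c\,GF$, Lemma~\ref{lem_comp} yields $|TF-GF|\le G(c|GF|)$.
By \eqref{eq_stamp}, $T$ is therefore bounded from $W^{-1,p}(\Omega)$ to $L^\infty(\Omega)$.
Thus $F\mapsto\int_\Omega L_y(\cdot,\bar y,\bar u)\,TF\dx$ is a bounded linear functional on $W^{-1,p}(\Omega)$.
By reflexivity it equals $\langle F,\bar\phi\rangle$ for some $\bar\phi\in W^{1,p'}_0(\Omega)$.
The choice $F=Az+cz$ gives \eqref{eq_adj}.
\end{proof}

Because $W^{1,p}_0(\Omega)\subset H^1_0(\Omega)\cap L^\infty(\Omega)$, these states coincide with those of \cite{W22}.
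For the same reason, \eqref{eq_adj} holds for all $z\in W^{1,p}_0(\Omega)$. Hence $\bar\phi$ is a weak solution of the adjoint equation
\begin{equation}\label{eq_adj_strong}
 A^*\bar\phi=f_y(\cdot,\bar y,\bar u)\bar\phi+L_y(\cdot,\bar y,\bar u).
\end{equation}

The next lemma is the main step. It uses neither optimality nor the constraint.

\begin{lemma}\label{lem_sum}
Let $\bar u,v\in L^2(\Omega)$, and let $\bar y,\bar\phi$ be as in Lemma~\ref{lem_adj}.
For each $N$, let $E_1,\dots,E_N$ be a partition of $\Omega$, depending on $N$, such that $\max_j\meas(E_j)\to0$ as $N\to\infty$.
Put $u_j:=\bar u+\chi_{E_j}(v-\bar u)$. Then
\[
 \lim_{N\to\infty}\sum_{j=1}^N\bigl(J(u_j)-J(\bar u)\bigr)=\int_\Omega H(\cdot,\bar y,v,\bar\phi)-H(\cdot,\bar y,\bar u,\bar\phi)\dx.
\]
\end{lemma}

\begin{proof}
We omit the arguments $x$ and $\bar\phi$.
Put $z_j:=y_{u_j}-\bar y$ and $h:=f(\bar y,v)-f(\bar y,\bar u)\in L^2(\Omega)$. Then
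\[
 Az_j+\bigl[f(\bar y,u_j)-f(\bar y+z_j,u_j)\bigr]=\chi_{E_j}h,
\]
and the product of the bracket with $z_j$ is non-negative.
Lemma~\ref{lem_comp} gives $|z_j|\le G(\chi_{E_j}|h|)$.
By the linearity of $G$, by \eqref{eq_stamp}, and by the absolute continuity of the integral,
\begin{equation}\label{eq_key}
 \sum_{j=1}^N|z_j|\le w:=G|h|\in L^\infty(\Omega),\qquad
 \delta_N:=\max_j\|z_j\|_\infty\le C\max_j\|\chi_{E_j}h\|_2\to0.
\end{equation}

Next, $Az_j=f(\bar y+z_j,u_j)-f(\bar y,\bar u)\in L^2(\Omega)$. The definition of $H$ and \eqref{eq_adj} therefore give
\[
 J(u_j)-J(\bar u)=\int_\Omega H(\bar y+z_j,u_j)-H(\bar y,\bar u)-H_y(\bar y,\bar u)z_j\dx.
\]
We add these identities. Since $H(\bar y,u_j)-H(\bar y,\bar u)=\chi_{E_j}\bigl(H(\bar y,v)-H(\bar y,\bar u)\bigr)$, the result is
\[
 \sum_{j=1}^N\bigl(J(u_j)-J(\bar u)\bigr)=\int_\Omega H(\bar y,v)-H(\bar y,\bar u)\dx+\int_\Omega R_N\dx,
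\]
where
\[
 R_N:=\sum_{j=1}^N\bigl[H(\bar y+z_j,u_j)-H(\bar y,u_j)-H_y(\bar y,\bar u)z_j\bigr].
\]

It remains to show $\int_\Omega R_N\dx\to0$.
By the growth conditions and $\bar\phi\in L^2(\Omega)$, there is $m\in L^1(\Omega)$ that bounds $|H_y(\bar y+t,\bar u)|$ and $|H_y(\bar y+t,v)|$ for all $|t|\le\|w\|_\infty$.
By the mean value theorem, the $j$-th term of $R_N$ is at most $2m|z_j|$ in absolute value.
Hence \eqref{eq_key} gives $|R_N|\le2mw\in L^1(\Omega)$.

A given point $x$ lies in exactly one $E_j$, and the corresponding term is at most $2m(x)\delta_N$ in absolute value.
In all other terms $u_j(x)=\bar u(x)$.
So the mean value theorem and \eqref{eq_key} show that, almost everywhere,
\[
 |R_N|\le2m\,\delta_N+w\sup_{|t|\le\delta_N}\bigl|H_y(\bar y+t,\bar u)-H_y(\bar y,\bar u)\bigr|\to0.
\]
Dominated convergence completes the proof.
\end{proof}

The integral form of the maximum principle now follows by choosing pieces on which the perturbation is feasible.
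We call $\bar u\in\Utau$ a local solution if $J(\bar u)\le J(u)$ for all $u\in\Utau$ in an $L^2(\Omega)$-neighborhood of $\bar u$.

\begin{theorem}\label{thm_int}
Let Assumption~\ref{ass} hold, and let $\bar u$ be a local solution of \eqref{eq_cost}--\eqref{eq_state} with state $\bar y$.
Then the adjoint equation \eqref{eq_adj_strong} has a solution $\bar\phi\in W^{1,p'}_0(\Omega)$ such that
\[
 \int_\Omega H(\cdot,\bar y,\bar u,\bar\phi)\dx\le\int_\Omega H(\cdot,\bar y,v,\bar\phi)\dx\qquad\forall v\in\Utau.
\]
\end{theorem}

\begin{proof}
Take $\bar\phi$ from Lemma~\ref{lem_adj}, and let $v\in\Utau$.
The function $|v|_0-|\bar u|_0$ takes only the values $-1,0,1$.
Cut each of its three level sets into $N$ parts of equal measure, and let $E_j$ be the union of the three $j$-th parts.
Then $\meas(E_j)=\meas(\Omega)/N$, and $u_j:=\bar u+\chi_{E_j}(v-\bar u)$ satisfies
\[
 \|u_j\|_0=\|\bar u\|_0+\int_{E_j}|v|_0-|\bar u|_0\dx=\Bigl(1-\frac1N\Bigr)\|\bar u\|_0+\frac1N\|v\|_0\le\tau.
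\]
Moreover, $\max_j\|u_j-\bar u\|_2\to0$ as $N\to\infty$.
For large $N$ we therefore have $J(u_j)\ge J(\bar u)$ for all $j$, and the limit in Lemma~\ref{lem_sum} is non-negative.
\end{proof}

Combining this with Lemma~\ref{lem_exchange}, we obtain the pointwise form, \cite[Theorem 4.5]{W22}.
Minimizers of the Hamiltonian need not be unique, so we write $\in$ where \cite{W22} writes $=$.

\begin{theorem}\label{thm_pw}
Let Assumption~\ref{ass} hold, let $\bar u$ be a local solution of \eqref{eq_cost}--\eqref{eq_state} with state $\bar y$, and let $\bar\phi$ be as in Theorem~\ref{thm_int}.
Then there is $s\le0$ with $s(\|\bar u\|_0-\tau)=0$ such that for almost all $x\in\Omega$
\begin{gather}
 \bar u(x)\in\argmin_{u\in\R}\bigl(H(x,\bar y(x),u,\bar\phi(x))-s|u|_0\bigr),\label{eq_c1}\\
 \bar u(x)\ne0\quad\Rightarrow\quad\bar u(x)\in\argmin_{u\in\R}H(x,\bar y(x),u,\bar\phi(x)),\label{eq_c2}\\
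 |\bar u(x)|_0\cdot\Bigl(\inf_{u\in\R}H(x,\bar y(x),u,\bar\phi(x))-H(x,\bar y(x),0,\bar\phi(x))-s\Bigr)\le0.\label{eq_c3}
\end{gather}
In \eqref{eq_c3}, the product is understood to be zero where $\bar u(x)=0$.
\end{theorem}

\begin{proof}
The function $g(x,u):=H(x,\bar y(x),u,\bar\phi(x))$ is Carath\'eodory.
Since $\bar y\in L^\infty(\Omega)$ and $\bar\phi\in L^2(\Omega)$, we have $g(\cdot,v)\in L^1(\Omega)$ for all $v\in L^2(\Omega)$.
By Theorem~\ref{thm_int}, Lemma~\ref{lem_exchange} applies.
With $s:=-\lambda$, it gives the complementarity condition and \eqref{eq_c1}.
If $\bar u(x)\ne0$, then \eqref{eq_pw} reads
\[
 g(x,\bar u(x))\le g(x,q)-\lambda(1-|q|_0)\qquad\forall q\in\R.
\]
This implies \eqref{eq_c2}, and the case $q=0$ gives \eqref{eq_c3}.
\end{proof}

\begin{remark}
The bound \eqref{eq_key} comes from the comparison principle, so the argument uses that the state equation is scalar and monotone.
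We make no claim about systems or about state constraints. For the latter, diffuse perturbations are used in \cite{RZ}.
\end{remark}

\begin{thebibliography}{10}

\bibitem{AW}
B.~Azmi and D.~Wachsmuth.
\newblock Optimal actuator support design for infinite-horizon linear-quadratic parabolic control problems.
\newblock arXiv:2611.12553, 2026.

\bibitem{BC}
J.~F. Bonnans and E.~Casas.
\newblock Un principe de Pontryagine pour le contr\^ole des syst\`emes semilin\'eaires elliptiques.
\newblock {\em J. Differential Equations} 90 (1991), 288--303.

\bibitem{Casas}
E.~Casas.
\newblock Pontryagin's principle for optimal control problems governed by semilinear elliptic equations.
\newblock In {\em Control and Estimation of Distributed Parameter Systems: Nonlinear Phenomena}, Internat. Ser. Numer. Math. 118, Birkh\"auser, 1994, 97--114.

\bibitem{DW}
B.~Dittrich and D.~Wachsmuth.
\newblock The largest-$K$-norm for general measure spaces and a DC reformulation for $L^0$-constrained problems in function spaces.
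\newblock arXiv:2403.19437, 2024.

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger.
\newblock {\em Elliptic Partial Differential Equations of Second Order}.
\newblock 2nd ed., Springer, 1983.

\bibitem{LL}
E.~H. Lieb and M.~Loss.
\newblock {\em Analysis}.
\newblock 2nd ed., American Mathematical Society, 2001.

\bibitem{RZ}
J.-P. Raymond and H.~Zidani.
\newblock Pontryagin's principle for state-constrained control problems governed by parabolic equations with unbounded controls.
\newblock {\em SIAM J. Control Optim.} 36 (1998), 1853--1879.

\bibitem{St}
G.~Stampacchia.
\newblock Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus.
\newblock {\em Ann. Inst. Fourier (Grenoble)} 15 (1965), 189--258.

\bibitem{W22}
D.~Wachsmuth.
\newblock Optimal control problems with $L^0(\Omega)$ constraints: maximum principle and proximal gradient method.
\newblock arXiv:2201.05360, 2022.

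\bibitem{W24}
D.~Wachsmuth.
\newblock A numerical solution approach for non-smooth optimal control problems based on the Pontryagin maximum principle.
\newblock arXiv:2406.19010, 2024.

\end{thebibliography}

\end{document}
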